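# Minimax-optimal Byzantine-resilient mean estimation from uneven batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a cloud that estimates a $d$-dimensional mean from $m$ batches of arbitrary sizes, up to $f$ of which come from Byzantine agents. Chen et al. (2023) left open both the optimal error for this problem and the existence of an efficient high-dimensional estimator. We identify a radius, computed from the batch sizes, that equals the minimax error for Gaussian data up to universal constants. This holds for every size profile, every dimension, every $f<m/2$ and every sufficiently small failure probability. A polynomial-time algorithm attains the radius by pooling small batches, capping the influence of large ones and searching a family of low-dimensional subspaces. Under bounded covariance alone, we also determine the minimax error and attain it in polynomial time, provided it is below a fixed fraction of the noise level. For sub-Gaussian data, our bounds match within a factor $O(\sqrt{\ln(em)})$.

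## 1 Introduction

The basic operation of federated learning is an average weighted by local sample sizes. These sizes can differ by orders of magnitude, as between a regional hospital and a rural clinic. Weighting by size is accurate when all agents are benign, but an attacker can take over the largest agents or declare a large size. Ignoring the sizes is also costly, since many noisy batches then outvote a few accurate ones. The best compromise depends on the whole profile of sizes.

*Literature review.* Work on untrusted batches falls into two groups, according to whether the sizes are equal.

Equal sizes are studied by Qiao and Valiant (2018) for discrete distributions, by Yin et al. (2018) for distributed learning, and by Aliakbarpour et al. (2026) for multivariate means. For identically distributed Gaussian observations, Peng and Neykov (2026) determine the minimax risk for every corruption fraction below $1/2$.

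Arbitrary sizes $n_1\ge\dots\ge n_m$ are considered by Chen et al. (2023), for Byzantine-resilient reinforcement learning. For scalar sub-Gaussian data and failure probability $\delta$, their Weighted-Clique estimator has an error bound of order
$$\sqrt{\frac{\ln(1/\delta)}{\tilde N}}+\frac{f\sqrt{n_{2f+1}\ln(m/\delta)}}{\tilde N},\qquad \tilde N=\sum_i\min\{n_i,n_{2f+1}\}.\tag{1}$$
Their lower bound has order $(\sum_{i>2f}n_i)^{-1/2}$. They ask for a complete characterization of the information-theoretic limit, and for an efficient high-dimensional estimator.

Recently, Ng et al. (2026) obtained the scalar Gaussian rate for uneven batches up to polylogarithmic factors, also under privacy constraints. In their model each batch is contaminated independently with the same probability, so the attacker cannot choose its targets. Chaudhuri et al. (2025) allow unequal contamination probabilities for equally informative observations.

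A related rule is the resilient product of experts (PoE) of Zhang et al. (2025), designed for Gaussian process regression. They observe that a PoE couples each reported mean with a reported precision, so that both must be restricted. Their rule trims a fixed fraction of the extremes of each.

*Contributions and distinctions.* We also restrict both quantities, but cap large precisions and merge small ones, at thresholds determined by the size profile. This yields three results.

1. For Gaussian data with known covariance, we answer both questions of Chen et al. up to universal constants.
2. For bounded covariance, we do the same whenever the error is below a fixed fraction of the noise level.
3. For sub-Gaussian data, we determine the minimax error within $O(\sqrt{\ln(em)})$.

Section 6 shows that the earlier upper and lower bounds can each be loose by a polynomial factor.

Several tools are borrowed. Pooling resembles median-of-means and bucketing (Lugosi and Mendelson, 2019; Karimireddy et al., 2022), and Ng et al. also group batches of comparable size. Our two filters adapt Diakonikolas et al. (2021) and Diakonikolas et al. (2018, 2023), respectively. The lower bound builds on the contamination mixture of Chen, Gao and Ren (2018) and the posterior symmetrization of Peng and Neykov.

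*Notations and notions.* The letters $c,C$ denote positive universal constants that may change between occurrences. Subscripted constants are fixed. The norm $\|\cdot\|$ is Euclidean or spectral, $\Lambda_k(\cdot)$ is the $k$-th largest eigenvalue, and TV is total variation distance. The standard Gaussian tail is $\bar\Phi$, and $\operatorname{clip}$ is projection onto $[0,1]$. Throughout,
$$L\triangleq d+\ln(1/\delta).$$

**Definition 1.** A random vector $X$ is sub-Gaussian if $\mathbb E e^{\langle v,X-\mathbb EX\rangle}\le e^{\|v\|^2/2}$ for all $v$.

## 2 Preliminary

This section collects the known results used in the proofs.

**Fact 1** (standard; see Vershynin, 2018).

(a) For $x\ge0$, $2\bar\Phi(x)\ge e^{-x-x^2}$.

(b) A centered sub-Gaussian $X\in\mathbb R^d$ satisfies $\mathbb P(\|X\|>x)\le5^de^{-x^2/8}$.

(c) A $t\times d$ standard Gaussian matrix $Z$ has $\mathbb E\|Z\|\le\sqrt t+\sqrt d$. A function of $Z$ that is 1-Lipschitz in Frobenius norm exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. With probability at least $1-\delta/8$, $\|Z^{\rm T}Z-tI\|\le C(\sqrt{tL}+L)$.

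**Fact 2.** Let $Z_u\in\mathbb R^d$ be independent and centered, with covariances at most $I$. Let $g_u:\mathbb R\to[0,1]$ be $H_u^{-1}$-Lipschitz, and put $V=\sum_uH_u^{-2}$. With probability at least $1-\delta/8$, every unit vector $v$ satisfies
$$\sum_u\big(g_u(\langle Z_u,v\rangle)-\mathbb Eg_u(\langle Z_u,v\rangle)\big)\le C_1(\sqrt{LV}+L).$$
Indeed, symmetrization and contraction bound the expected supremum by $2\sqrt{dV}$. The variances sum to at most $V$, so Talagrand's inequality (Klein and Rio, 2005) gives the claim.

**Fact 3** (standard). Under $\mathrm{Bin}(D,1/2)$, any $j\ge1$ consecutive integers have probability at most $C\min\{1,j/\sqrt{D+1}\}$. If they are symmetric about $D/2$, their probability is at least $c\min\{1,j/\sqrt{D+1}\}$.

**Fact 4** (Charikar et al., 2017, Proposition 1.1). Take $n\ge d$ i.i.d. vectors $y_u$ with mean $\mu$ and covariance at most $\sigma^2I$. With probability at least $1-e^{-n/64}$, some set $\mathcal G$ of at least $n/2$ of them satisfies $\sum_{\mathcal G}(y_u-\mu)(y_u-\mu)^{\rm T}\preceq24\sigma^2|\mathcal G|I$.

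## 3 Problem formulation

### 3.1 Network model

A cloud is connected to $m$ agents with declared batch sizes $n_1\ge\dots\ge n_m\ge1$. A benign agent $i$ sends $n_i$ samples from a common distribution $P$ on $\mathbb R^d$ with unknown mean $\mu$. All benign samples are independent.

We normalize the known noise scale to one and consider three nested classes:

- $\mathcal P_G$ contains the distributions $\mathcal N(\mu,I)$.
- $\mathcal P_S$ contains the sub-Gaussian distributions.
- $\mathcal P_C$ contains the distributions with covariance at most $I$.

### 3.2 Attack model

An unknown set $\mathcal B$ of at most $f$ agents is Byzantine, where $f<m/2$ is a known integer. These agents may declare any sizes. The set $\mathcal B$ and the declared sizes are fixed before the benign samples are drawn. The contents of the Byzantine batches may then depend on $P$ and on all benign samples.

### 3.3 Objective

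Let $\mathcal M(\mathcal P)$ be the infimum of all $\varepsilon$ for which some estimator satisfies $\mathbb P(\|\hat\mu-\mu\|>\varepsilon)\le\delta$ for every $P\in\mathcal P$ and every attack. We seek $\mathcal M(\mathcal P)$ as a function of the sizes, $f$, $d$ and $\delta$, together with an efficient estimator that attains it.

## 4 Byzantine-resilient pooled estimation

### 4.1 Algorithm statement

The algorithm has three modules. Pooling merges the small batches. Voting estimates each one-dimensional projection of $\mu$. Search produces candidates and uses the votes to choose among them.

#### 4.1.1 Pooling

Set $H(a)=\sqrt{\ln(e+1/a)}$ for $\mathcal P_S$, and $H\equiv1$ for the other two classes. Define
$$\varphi(a)\triangleq a/H(a)+a^2,\qquad\psi(a)\triangleq1-e^{-\varphi(a)}.$$
A pair $(r,J)$ with $r>0$ and $J\in\{0,\dots,m\}$ is *admissible* if
$$\sum_{i\le J}\psi(r\sqrt{n_i})\le2f\qquad\text{and}\qquad r^2\sum_{i>J}n_i\le L.\tag{2}$$
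Let $R$ be the largest $r$ in an admissible pair when $H\equiv1$. Let $R_S$ be the corresponding value for the sub-Gaussian choice of $H$. Both are finite because $m>2f$. Define $\rho\ge0$ by
$$\sum_{i=1}^m\big(1-e^{-n_i\rho^2}\big)=2f.\tag{3}$$

*Step 1.* Let $R_*$ be $R$, $R_S$ or $\max\{R,\rho\}$ for $\mathcal P_G$, $\mathcal P_S$ or $\mathcal P_C$, respectively. Find $r\in(R_*,2R_*]$ by doubling from $(L/\sum_in_i)^{1/2}$. Put $a_i=r\sqrt{n_i}$.

*Step 2.* Let $J$ be the largest index with $\sum_{i\le J}\psi(a_i)\le2f$, and put $\lambda=a_{J+1}$. Each agent $i\le J$ forms its own pool, with *strength* $a_i$. Scan the remaining agents in order, closing a pool whenever it holds at least $n_{J+1}$ samples. These $K$ pools receive strength $\lambda$. Discard any remainder.

*Step 3, only for $\mathcal P_C$ when $\lambda<1$.* Rebuild the pools. Each agent with $a_i\ge1$ forms its own pool, with strength $a_i$. Scan the others in order, closing a pool whenever its sum of $a_i^2$ reaches $1/4$. Give these pools strength $1/2$, discard any remainder, and reset $\lambda=1/2$.

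Write $M$ for the number of pools and $s_u\ge\lambda$ for their strengths. Pool $u$ holds at least $s_u^2/r^2$ samples. Its sample mean $x_u$ is the PoE mean of its members.

**Lemma 1.** **Part I:** Step 2 is well defined and gives
$$M-2f\ge K\ge1,\qquad K\lambda^2\ge L/2,\qquad\sum_u\psi(s_u)>2f.$$
**Part II:** For $\mathcal P_C$, the final pools satisfy
$$\lambda\ge1/2,\qquad(M-2f)\lambda^2\ge L/60,\qquad\sum_ue^{-10s_u^2}\le M-2f.$$

Section 5.1 proves Lemma 1.

#### 4.1.2 Voting

For $\mathcal P_G$ and $\mathcal P_S$, pool $u$ gives the hypothesis $\langle\mu,v\rangle>\theta$ the vote
$$g_u(\theta,v)\triangleq\operatorname{clip}\left(\frac12+\frac{s_u(\langle x_u,v\rangle-\theta)}{8rH(s_u)}\right).$$
The clipping acts on the product of strength and deviation, so it restricts both reports at once. Let $\operatorname{med}(v)$ be any solution $\theta$ of $\sum_ug_u(\theta,v)=M/2$.

For $\mathcal P_C$ we impose the following condition.

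**Assumption 1.** When the class is $\mathcal P_C$, the radii satisfy $R+\rho\le2^{-8}$.

Put $\kappa=2^{14}$, so that $\kappa r^2\le1$. From pool $u$, take $\lfloor\kappa s_u^2\rfloor$ disjoint blocks of $\lfloor1/(\kappa r^2)\rfloor$ samples each. A benign block mean has covariance at most $2\kappa r^2I$. Take the median of the projected block means within each pool. Let $\operatorname{med}(v)$ be the median of these $M$ values.

**Lemma 2.** For each class, with probability at least $1-\delta/2$, every unit vector $v$ satisfies $|\operatorname{med}(v)-\langle\mu,v\rangle|\le Cr$.

Section 5.2 proves Lemma 2.

#### 4.1.3 Search

Fitting all projections directly takes time exponential in $d$. The following routine restricts the search.

> **Algorithm 1: Filter.** The input is points $y_1,\dots,y_N$, a rank $k$ and a score rule. If $d\le k$, record the mean with $\Pi=I$ and stop. Otherwise set all weights $w_u=1$ and repeat:
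>
> 1. Compute the weighted mean $\bar y$, the scatter $S=\sum_uw_u(y_u-\bar y)(y_u-\bar y)^{\rm T}$, and $\Sigma=S/\sum_uw_u$.
> 2. Record $(\bar y,\Pi)$, where $\Pi$ projects onto the top $k$ eigenvectors of $S$.
> 3. Compute scores $\tau_u\ge0$ and their maximum $\tau_{\max}$ over points of positive weight. Stop if $\tau_{\max}=0$.
> 4. Replace $w_u$ by $w_u(1-\tau_u/\tau_{\max})$. Stop if all weights vanish.

Each update removes a point, so there are at most $N$ rounds. We use two versions.

- The *coarse filter* has $k=16$ and $\tau_u=(y_u-\bar y)^{\rm T}(\Pi\Sigma\Pi)^+(y_u-\bar y)$, where $+$ denotes the pseudoinverse. It returns the points $\bar y+\Pi(y_u-\bar y)$, for all $u$ and all recorded pairs.
- The *fine filter* with center $z$ has $k=\lceil\ln(eN)\rceil+1$ and $\tau_u=(\|\Pi(y_u-z)\|^2-C_2k)_+$. It returns the affine subspaces $\bar y+\operatorname{range}\Pi$. The constant $C_2$ is fixed in Section 5.3.

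*Step 1.* Build a family $\mathcal A$ of affine subspaces, counting points as subspaces of dimension zero.

- For $\mathcal P_S$, take $\mathcal A=\{\mathbb R^d\}$.
- For $\mathcal P_C$, run the coarse filter on the first $\lfloor\kappa\lambda^2\rfloor$ block means of every pool, taken together.
- For $\mathcal P_G$, put $\beta_j=2^j\lambda$ for $j\ge0$. *Level* $j$ consists of the pools with $\beta_j\le\min\{s_u,\max\{\lambda,1\}\}<2\beta_j$. At each nonempty level, add independent centered Gaussian noise to $\beta_jx_u/r$ so that a benign pool yields $y_u\sim\mathcal N(\beta_j\mu/r,I)$. Run the coarse filter, and then the fine filter with each coarse output as center. Multiply all outputs of both filters by $r/\beta_j$ and include them in $\mathcal A$.

*Step 2.* For each $A\in\mathcal A$, take a $1/2$-net of the unit vectors parallel to $A$. By linear programming, find $\theta_A\in A$ minimizing the maximum of $|\langle\theta,v\rangle-\operatorname{med}(v)|$ over this net.

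*Step 3.* Collect the unit directions joining distinct candidates $\theta_A$. Output the candidate $\hat\mu$ that minimizes the same maximum over these directions.

**Lemma 3.** With probability at least $1-\delta/2$, some $A\in\mathcal A$ is within distance $Cr$ of $\mu$.

Section 5.3 proves Lemma 3.

### 4.2 Performance guarantee

Running times count real arithmetic, with exact eigendecomposition and linear programming as polynomial-time subroutines.

**Theorem 1** (Upper bounds). Fix any sizes, $d\ge1$, $f<m/2$ and $\delta\in(0,1)$. Each error bound below holds with probability at least $1-\delta$.

**Part I** (Gaussian): $\|\hat\mu-\mu\|\le CR$. Only batch means and sizes are needed. The time is polynomial in $m$, $d$ and $\ln n_1$.

**Part II** (Bounded covariance): Under Assumption 1, $\|\hat\mu-\mu\|\le C(R+\rho)$. The time is polynomial in $d$ and $\sum_in_i$.

**Part III** (Sub-Gaussian): $\|\hat\mu-\mu\|\le CR_S$, where $R_S\le R\sqrt{\ln(e+\sqrt{2m})}$.

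**Theorem 2** (Lower bounds). There is a universal $\delta_0>0$ such that the following hold for all sizes, $d\ge1$, $f<m/2$ and $0<\delta\le\delta_0$.

**Part I:** $\mathcal M(\mathcal P_G)\ge R/24$.

**Part II:** If $\rho\le1$, then $\mathcal M(\mathcal P_C)\ge\rho/5$.

Sections 5.4 and 5.5 prove the theorems. Since the classes are nested, for $\delta\le\delta_0$ we obtain
$$\mathcal M(\mathcal P_G)\asymp R,\qquad\mathcal M(\mathcal P_C)\asymp R+\rho\quad\text{(under Assumption 1)}.$$
Condition (2) explains the rate. The attacker uses its budget to disguise the $J$ largest batches, and the remaining batches hold too few samples to resolve distance $r$.

**Remark 1** (What remains open). For $\mathcal P_S$ we do not determine the rate up to constants. Some logarithmic loss relative to $R$ is unavoidable, already for unit sizes (Diakonikolas et al., 2018, Lemma 19). The estimator of Part III takes time exponential in $d$. In polynomial time, sub-Gaussian data are covered by Part II.

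## 5 Proofs

### 5.1 Proof of Lemma 1

**Part I:** Since $\psi<1$, we have $J\ge2f$. The pair $(r,J)$ is not admissible, so $\sum_{i>J}a_i^2>L$. In particular $J<m$, and $M=J+K\ge2f+K$.

The first scanned pool has $n_{J+1}$ samples. Each later one has fewer than $2n_{J+1}$, and fewer than $n_{J+1}$ are discarded. Hence $L<2K\lambda^2$. Finally, maximality of $J$ gives $\sum_u\psi(s_u)\ge\sum_{i\le J+1}\psi(a_i)>2f$.

**Part II:** If Step 2 gives $\lambda\ge1$, then $\varphi(s_u)\le2s_u^2$ and the claims follow from Part I.

Otherwise, let Step 3 close $K'$ scanned pools. The scanned agents include all $i>J$, so their $a_i^2$ sum to more than $L$. A scanned pool is either one agent with $a_i^2<1$, or several agents with $\sum a_i^2<1/2$. The remainder has $\sum a_i^2<1/4$. Thus $K'>L-1/4\ge3L/4$, and each scanned pool has $\sum(1-e^{-a_i^2})\le0.64$. Since $r>\rho$,
$$2f<\sum_{a_i\ge1}(1-e^{-a_i^2})+0.64K'+\tfrac14 .$$
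As $K'\ge1$, it follows that $M-2f\ge\sum_{a_i\ge1}e^{-a_i^2}+K'/10$. The claims follow from $\lambda=1/2$ and $e^{-10/4}<1/10$. ∎

### 5.2 Proof of Lemma 2

Roadmap of the proof: Give every Byzantine agent a fictitious benign batch, and call the resulting data *clean*. The actual data differ from the clean data in at most $f$ pools. We show that clean data give fewer than $M/2-f$ votes to a wrong value. A union bound handles pools of large strength, and Fact 2 handles the others.

For a set $T$ of pools, write $A_T=\sum_{u\in T}s_u^2$.

**Lemma 4.** Let $\mathcal U$ be a set of pools, $q\ge1$ an integer and $\gamma>0$. Suppose that $s_u^2\ge\gamma$ and $qs_u^2\ge\gamma L$ on $\mathcal U$, and that $\sum_{\mathcal U}e^{-s_u^2/\gamma}\le2q$. Then
$$\sum_{T\subseteq\mathcal U,\ |T|=q}e^{-6A_T/\gamma}\le\delta/8 .$$

*Proof:* Every such $T$ has $A_T\ge\gamma L$. Using $q!\ge(q/e)^q$, the sum is at most
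$$\frac{e^{-3L}}{q!}\Big(\sum_{\mathcal U}e^{-3s_u^2/\gamma}\Big)^q\le e^{-3L}\Big(\frac eq\cdot2qe^{-2}\Big)^q\le e^{-3L}\le\delta/8.\qquad∎$$

**The classes $\mathcal P_G$ and $\mathcal P_S$.** Define
$$\lambda_0=\frac1{16(8+6C_1)},\qquad\gamma=\frac{\lambda_0^2}4,\qquad C_*=\frac{32H(\lambda_0)}{\lambda_0}.$$
Write $H_u=H(s_u)$. On clean data, the vectors $Z_u=s_u(x_u-\mu)/r$ are independent, centered and sub-Gaussian. Put
$$G_u(v)=g_u(\langle\mu,v\rangle+C_*r,v)=\operatorname{clip}\Big(\frac12+\frac{\langle Z_u,v\rangle-C_*s_u}{8H_u}\Big).$$
It suffices to prove that
$$\sum_uG_u(v)<M/2-f\quad\text{for all unit }v.\tag{4}$$
The actual vote at $\langle\mu,v\rangle+C_*r$ is then below $M/2$, so $\operatorname{med}(v)<\langle\mu,v\rangle+C_*r$. The identity $g_u(-\theta,-v)=1-g_u(\theta,v)$ gives the other side.

Set $p_u=e^{-\varphi(s_u)}/2$. Lemma 1 gives $\sum_up_u<M/2-f$. Call a pool *strong* if $s_u\ge\lambda_0$, and *weak* otherwise.

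*Strong pools.* Suppose that an integer $q\ge1$ satisfies $q\ge\sum_{\rm strong}p_u$, and $qs_u^2\ge\gamma L$ for every strong pool. We claim that, with probability at least $1-\delta/8$,
$$\sum_{\rm strong}G_u(v)\le q-1\quad\text{for all unit }v.\tag{5}$$
For a strong pool, $G_u(v)>0$ implies $\langle Z_u,v\rangle>C_*s_u-4H_u\ge16s_u/\lambda_0$. If this holds throughout a set $T$ of size $q$, then the centered sub-Gaussian vector $A_T^{-1/2}\sum_Ts_uZ_u$ has norm above $16\sqrt{A_T}/\lambda_0$. By Fact 1(b) and $d\le A_T/\gamma$, this has probability at most
$$5^de^{-8A_T/\gamma}\le e^{-6A_T/\gamma}.$$
Strong pools have $\varphi(s_u)\le s_u^2/\gamma$, so Lemma 4 applies and proves (5).

*Case 1: $\lambda\ge\lambda_0$.* All pools are strong. Take $q=\lceil M/2-f\rceil$. Then $q\lambda^2\ge K\lambda^2/2\ge L/4\ge\gamma L$, and (5) gives (4).

*Case 2: $\lambda<\lambda_0$.* Take $q=\lceil L+\sum_{\rm strong}p_u\rceil$. By (5), the strong pools contribute less than $L+\sum_{\rm strong}p_u$. It remains to bound the weak contribution by $\sum_{\rm weak}p_u-L$.

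Fix a weak pool and a unit vector $v$. Put $W=\langle Z_u,v\rangle$ and $x=s_u/\lambda_0\le1$. Replacing $C_*s_u$ by $x$ can only increase the vote.

For $\mathcal P_G$, the expected vote at shift zero is $1/2$ by symmetry. Its derivative at shift $t\in[0,1]$ is $-\mathbb P(|W-t|<4)/8\le-1/16$.

For $\mathcal P_S$, the inequality $\operatorname{clip}(y)\le y+(-y)_+$ gives
$$\mathbb EG_u(v)\le\frac12-\frac x{8H_u}+\mathbb E(-W-2H_u)_+ .$$
The last term is at most $\int_{2H_u}^\infty e^{-t^2/2}dt\le e^{-2H_u^2}\le s_u^2$.

In both cases, $\mathbb EG_u(v)\le\frac12-s_u/(16\lambda_0H_u)+s_u^2$. The function $sH(s)$ is increasing and at most 2 on $(0,1]$. Hence $s_u^2\le2s_u/H_u$. Together with $p_u\ge(1-\varphi(s_u))/2$, this yields
$$\mathbb EG_u(v)\le p_u-(4+6C_1)s_u/H_u.\tag{6}$$

Let $\Gamma=\sum_{\rm weak}s_u/H_u$ and $V=\sum_{\rm weak}H_u^{-2}$. Monotonicity of $sH(s)$ gives $\Gamma\ge\lambda H(\lambda)V$. The $K$ pools of strength $\lambda$ give
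$$\Gamma\ge\frac{K\lambda}{H(\lambda)}\ge\frac L{2\lambda H(\lambda)}\ge\frac L4.$$
Therefore $\Gamma^2\ge LV/2$ and $\sqrt{LV}+L\le6\Gamma$. By (6) and Fact 2, with probability at least $1-\delta/8$, every unit $v$ satisfies
$$\sum_{\rm weak}G_u(v)\le\sum_{\rm weak}p_u-4\Gamma\le\sum_{\rm weak}p_u-L.$$
This proves (4).

**The class $\mathcal P_C$.** Put $t=(3e)^2\sqrt{2\kappa}\,r$ and $q=\lceil M/2-f\rceil$. Call a clean pool *high in direction $v$* if at least half of its block means $Y_j$ satisfy $\langle Y_j-\mu,v\rangle\ge t$. If no unit direction has $q$ high pools, then $|\operatorname{med}(v)-\langle\mu,v\rangle|\le t$ for every unit $v$.

Fix a set $T$ of $q$ pools, containing $Q$ blocks in total. By Lemma 1,
$$Q\ge\kappa A_T/2\ge\kappa L/240\ge4d.$$
We use a sample compression argument (Littlestone and Warmuth, 1986). Suppose that all pools of $T$ are high in one direction. Then some system of at least $Q/2$ inequalities $\langle Y_j-\mu,v\rangle\ge t$ has a minimum-norm solution $v^*$ with $\|v^*\|\le1$. By the optimality conditions and Carathéodory's theorem for cones, $v^*$ is also the minimum-norm solution of a subsystem of at most $d$ inequalities.

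There are at most $3^Q$ choices of system and subsystem. Fix one and condition on the blocks in the subsystem. At least $Q/4$ other inequalities must hold at $v^*$. They are independent, and each has probability at most $2\kappa r^2/t^2=(3e)^{-4}$ by Chebyshev's inequality. The probability for $T$ is thus at most
$$3^Q(3e)^{-Q}\le e^{-\kappa A_T/2}\le e^{-720A_T}.$$
Lemma 4 with $\gamma=1/120$, whose hypotheses follow from Part II of Lemma 1, completes the proof. ∎

### 5.3 Proof of Lemma 3

Roadmap of the proof: Lemmas 5 and 6 analyze the filters on points with a common noise level. We then show that the attacker cannot spoil every level. Below, $w(\cdot)$ is the total weight of a set and $w_{\rm all}$ is the total weight of all points. A subscript on $\bar y$, $S$ or $\Sigma$ restricts that quantity to a set.

**Lemma 5.** Suppose that $\sigma>0$, $|\mathcal G|\ge N/4$ and $\sum_{\mathcal G}(y_u-\nu)(y_u-\nu)^{\rm T}\preceq\sigma^2|\mathcal G|I$. Then the coarse filter returns a point within $14\sigma$ of $\nu$.

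*Proof:* For any projector $\Pi$ of rank at most 16, some $u\in\mathcal G$ has $\|\Pi(y_u-\nu)\|\le4\sigma$. This settles $d\le16$.

For $d>16$, we maintain the invariant $w(\mathcal G)>0$ and $(w(\mathcal G)/|\mathcal G|)^2\ge w_{\rm all}/N$. It implies $w(\mathcal G)\ge|\mathcal G|/4$ and $w(\mathcal G)\ge w_{\rm all}/4$. Hence
$$\Sigma_{\mathcal G}+(\bar y_{\mathcal G}-\nu)(\bar y_{\mathcal G}-\nu)^{\rm T}\preceq4\sigma^2I,\qquad(\bar y_{\mathcal G}-\bar y)(\bar y_{\mathcal G}-\bar y)^{\rm T}\preceq4\Sigma.\tag{7}$$

Suppose that $\Lambda_{16}(\Sigma)>16\sigma^2$. The weighted mean score of all points is 16. By (7), that of $\mathcal G$ is at most $64\sigma^2/\Lambda_{16}(\Sigma)+4\le8$. With $x=16/\tau_{\max}\le1$, the update multiplies $w_{\rm all}$ by $1-x$ and $w(\mathcal G)$ by at least $1-x/2$. Since $(1-x/2)^2\ge1-x$, the invariant persists.

Each such round removes a point, so a round with $\Lambda_{16}(\Sigma)\le16\sigma^2$ is reached. There (7) gives $\|(I-\Pi)(\bar y-\nu)\|\le8\sigma+2\sigma$. Adding the error $4\sigma$ within the range of $\Pi$ proves the claim. ∎

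**Lemma 6.** Suppose that the input consists of $n$ independent $\mathcal N(\nu,I)$ points and $b\le2n$ arbitrary points, which may depend on them. Run the coarse filter, and the fine filter from each coarse output. With probability at least $1-\delta/2$, some output is within $C(b/n+\sqrt{L/n})$ of $\nu$.

*Proof:* Denote the Gaussian points by $\mathcal G$ and the others by $\mathcal O$. Put $Z_u=y_u-\nu$, and let $Z_T$ have rows $Z_u^{\rm T}$ for $u\in T$. With probability at least $1-\delta/2$,
$$\Big\|\sum_{\mathcal G}Z_u\Big\|\le C\sqrt{nL},\qquad\|Z_{\mathcal G}^{\rm T}Z_{\mathcal G}-nI\|\le C(\sqrt{nL}+L),\tag{8}$$
and, for every $T\subseteq\mathcal G$ of size $t\ge1$ and every rank-$k$ projector $\Pi$,
$$\|Z_T\|^2\le C\big(L+t\ln(en/t)\big),\qquad\|Z_T\Pi\|_F^2\le Ck(t+L).\tag{9}$$
Here $k$ is the rank of the fine filter, and (8) follows from Fact 1.

For (9), the functions $\|Z_T\|$ and $\sup_\Pi\|Z_T\Pi\|_F$ are 1-Lipschitz. Their means are at most $\sqrt t+\sqrt d$ and $\sqrt k(\sqrt t+\sqrt d)$. Apply Fact 1(c) with $x^2/2=t\ln(en/t)+t+L+2$, take a union bound over $T$, and use $k\ge\ln(en)$.

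By (8) and Lemma 5, some coarse output $z$ has $\|z-\nu\|\le C\sqrt{1+L/n}$. This suffices if $L>n/2$. The case $d\le k$ is immediate. Assume therefore that $L\le n/2$ and $d>k$, and follow the fine filter with center $z$.

*Scores of Gaussian points.* Apply (9) to the points of $\mathcal G$ with positive score, and use $\|z-\nu\|\le C$. For a sufficiently large $C_2$, every round satisfies
$$\sum_{\mathcal G}\tau_u\le C_2kL.\tag{10}$$

*Scores of outliers.* Put $E=b+\sqrt{nL}$. Call a round *active* if $\Lambda_k(S)>n+C_3E$. The range of $\Pi$ contains $k-1\ge k/2$ orthonormal vectors perpendicular to $z-\nu$. In an active round, each such $v$ satisfies
$$\sum_{\mathcal O}w_u\langle y_u-z,v\rangle^2\ge v^{\rm T}Sv-\sum_{\mathcal G}\langle Z_u,v\rangle^2\ge(C_3-C)E.$$
For a sufficiently large $C_3$, it follows that
$$\sum_{\mathcal O}w_u\tau_u\ge\frac k2(C_3-C)E-C_2kb\ge C_2kE.$$
By (10), an active round removes at most $L/E$ times as much weight from $\mathcal G$ as from $\mathcal O$. The initial sequence of active rounds therefore removes at most $bL/E\le L$ from $\mathcal G$. In particular, an inactive round is reached with $w(\mathcal G)\ge n/2$.

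*The first inactive round.* The vector $(1-w_u)_{u\in\mathcal G}$ is a convex combination of indicators of sets of size at most $\lceil L\rceil$. By (9),
$$\Big\|\sum_{\mathcal G}(1-w_u)Z_uZ_u^{\rm T}\Big\|\le CL\ln(en/L)\le C\sqrt{nL}.$$
Cauchy–Schwarz then gives $\|\sum_{\mathcal G}(1-w_u)Z_u\|\le C\sqrt{nL}$. Combining these bounds with (8), we obtain
$$\|\bar y_{\mathcal G}-\nu\|\le C\sqrt{L/n},\qquad S_{\mathcal G}\succeq(n-C\sqrt{nL})I.$$
If $w(\mathcal O)=0$, we are done. Otherwise, for a unit vector $v$ with $\Pi v=0$, the variance decomposition gives
$$\frac{w(\mathcal G)w(\mathcal O)}{w_{\rm all}}\langle\bar y_{\mathcal O}-\bar y_{\mathcal G},v\rangle^2\le v^{\rm T}(S-S_{\mathcal G})v\le CE.$$
Since $\bar y-\bar y_{\mathcal G}=w(\mathcal O)(\bar y_{\mathcal O}-\bar y_{\mathcal G})/w_{\rm all}$, we get $\langle\bar y-\bar y_{\mathcal G},v\rangle^2\le CbE/n^2$. Hence $\|(I-\Pi)(\bar y-\nu)\|\le CE/n$. ∎

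We now prove Lemma 3. The class $\mathcal P_S$ needs no argument.

**The class $\mathcal P_C$.** More than half of the pools are entirely benign. They supply at least $M\kappa\lambda^2/4\ge64L$ i.i.d. block means. Fact 4 and Lemma 5 give the claim with failure probability at most $e^{-L}\le\delta/2$.

**The class $\mathcal P_G$.** Let level $j$ contain $M_j$ pools, of which $f_j$ include a Byzantine agent. We claim that some level satisfies
$$M_j\beta_j^2\ge L/128,\qquad f_j\le\tfrac23M_j\min\{1,4\beta_j\}.\tag{11}$$
If $\lambda\ge1$, there is only one level, and Lemma 1 gives (11).

Suppose that $\lambda<1$. Let $\Psi_j$ be the sum of $\psi(s_u)$ over level $j$, and put $\Psi=\sum_j\Psi_j$. Since $\psi(s)\le\min\{1,2s\}$, we have $\Psi_j\le M_j\min\{1,4\beta_j\}$. Lemma 1 gives
$$\Psi>2f,\qquad\Psi\ge K\psi(\lambda)\ge K\lambda/2\ge L/(4\lambda).$$
The levels violating the first condition of (11) contribute at most
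$$\sum_{j\ge0}\frac L{32\beta_j}=\frac L{16\lambda}\le\frac\Psi4.$$
The other levels contribute more than $3f/2$, while $\sum_jf_j\le f$. One of them has $f_j\le2\Psi_j/3$, which proves (11).

This level depends only on the sizes and on $\mathcal B$, so Lemma 6 applies to it. There $b/n\le8\beta_j$ and $L/n\le384\beta_j^2$. The resulting distance $C\beta_j$ becomes $Cr$ after rescaling. ∎

### 5.4 Proof of Theorem 1

With probability at least $1-\delta$, Lemmas 2 and 3 both hold with some $\varepsilon=Cr$. Let $A$ be the subspace in Lemma 3, and let $\mu_A$ be the projection of $\mu$ onto it.

For $v$ parallel to $A$, we have $\langle\mu_A,v\rangle=\langle\mu,v\rangle$. The linear program therefore has value at most $\varepsilon$, and $|\langle\theta_A-\mu_A,v\rangle|\le2\varepsilon$ on the net. Hence $\|\theta_A-\mu_A\|\le4\varepsilon$ and $\|\theta_A-\mu\|\le5\varepsilon$.

In the final selection, $\theta_A$ has value at most $6\varepsilon$, and so does $\hat\mu$. Evaluating both along the direction joining them gives $\|\hat\mu-\theta_A\|\le12\varepsilon$. Thus $\|\hat\mu-\mu\|\le17\varepsilon\le CR_*$.

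For $\mathcal P_G$, the family $\mathcal A$ has polynomially many members, each of dimension at most $\ln m+3$. In dimension $k$, a $1/2$-net of size $e^{O(k)}$ is obtained by normalizing grid points of spacing $c/\sqrt k$. All linear programs thus have polynomial size. For $\mathcal P_C$, the family consists of polynomially many points.

It remains to compare $R_S$ with $R$. Take any $r>R$ and form $J,\lambda$ with $H\equiv1$. The proof of Lemma 1 gives $\lambda^2\ge1/(2m)$. Put $h=\sqrt{\ln(e+\sqrt{2m})}$. For $a\ge\lambda$, the sub-Gaussian function $\varphi$ satisfies $\varphi(ha)\ge a+a^2$. At radius $hr$, every index above $J$ therefore violates the first condition of (2). Every other index violates the second. Hence $R_S\le hR$. ∎

### 5.5 Proof of Theorem 2

Roadmap of the proof: Lemma 7 disguises the large batches without ever exceeding the budget $f$. The attacker then draws a false mean from the posterior given the small batches.

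**Lemma 7.** Let $\psi_1,\dots,\psi_J\in(0,1)$ have sum at most $2f$. There is a random set $\mathcal B\subseteq\{1,\dots,J\}$ with $|\mathcal B|\le f$, whose law depends only on these numbers and $f$, with the following property.

Whenever $1-\mathrm{TV}(P_i,P_i')\ge(1-\psi_i)^{1/4}$ for all $i$, there are laws $Q_i,Q_i'$ such that $1-\mathrm{TV}(F,F')\ge c_0$, where $c_0>0$ is universal and:

- $F$ draws $\mathcal B$, then independent coordinates from $P_i$ outside $\mathcal B$ and from $Q_i'$ inside;
- $F'$ draws $\mathcal B$, then independent coordinates from $P_i'$ outside $\mathcal B$ and from $Q_i$ inside.

Both are laws of the coordinates alone. Exchanging $(P_i)$ and $(P_i')$ exchanges $F$ and $F'$.

*Proof:* Put $\xi_i=1-\sqrt{1-\psi_i}$ and $t_i=\xi_i/(2-\xi_i)$. With $e_i=\mathrm{TV}(P_i,P_i')$,
$$\frac{1-e_i}{1+e_i}\ge(1-e_i)^2\ge1-\xi_i=\frac{1-t_i}{1+t_i}.$$
Thus $e_i\le t_i$. Let $G_i$ be the normalized measure $\min\{P_i,P_i'\}$. We can then define probability laws $Q_i,Q_i'$ by
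$$P_i=(1-t_i)G_i+t_iQ_i,\qquad P_i'=(1-t_i)G_i+t_iQ_i'.$$

Independently label each $i$ by $0$, $+$ or $-$, with probabilities $1-\xi_i$, $\xi_i/2$ and $\xi_i/2$. Draw coordinate $i$ from $G_i$, $Q_i$ or $Q_i'$, respectively. Let $\mathcal B_\pm$ be the sets labeled $\pm$. Given $\mathcal B_-$, the other coordinates are independent with laws $P_i$, because $(1-\xi_i)/(1-\xi_i/2)=1-t_i$. The symmetric statement holds for $\mathcal B_+$.

The count $D=|\mathcal B_+|+|\mathcal B_-|$ has mean $\bar D=\sum\xi_i$ and variance $V=\sum\xi_i(1-\xi_i)$. Moreover, $\bar D+V=\sum\psi_i\le2f$. Hence
$$w\triangleq2f+1-\bar D\ge1+V\ge2\sqrt V.$$
Let $\mathcal W$ be the integers in $[f+1-7w/4,\,f]$, and let $\mathcal E_\pm$ be the event $|\mathcal B_\pm|\in\mathcal W$. Give $\mathcal B$ the law of $\mathcal B_-$ conditional on $\mathcal E_-$. Then $F$ and $F'$ are the laws of the coordinates given $\mathcal E_-$ and $\mathcal E_+$. These events have equal probability, so
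$$1-\mathrm{TV}(F,F')\ge\frac{\mathbb P(\mathcal E_-\cap\mathcal E_+)}{\mathbb P(\mathcal E_-)}.\tag{12}$$

Given $D$, the count $|\mathcal B_-|$ is $\mathrm{Bin}(D,1/2)$. Also,
$$\mathbb E\frac1{D+1}=\int_0^1\mathbb Ex^D\,dx\le\int_0^1e^{-\bar D(1-x)}dx\le\frac2{\bar D+1}.$$
By Fact 3 and Jensen's inequality, the denominator of (12) is at most $C\min\{1,w/\sqrt{\bar D+1}\}$.

By Chebyshev's inequality, $|D-\bar D|\le3w/4$ with probability at least $5/9$. On this event, the integers in $[D-f,f]$ belong to $\mathcal W$ and are symmetric about $D/2$. Their number is $2f+1-D\ge w/4>0$. If $|\mathcal B_-|$ is among them, so is $|\mathcal B_+|$. Since $w\ge1$, Fact 3 bounds the numerator below by
$$c\min\Big\{1,\frac w{\sqrt{\bar D+w+1}}\Big\}\ge\frac c{\sqrt2}\min\Big\{1,\frac w{\sqrt{\bar D+1}}\Big\}.$$
The ratio in (12) is therefore at least a universal constant. ∎

**Part I:** Take an admissible pair $(R,J)$ with $H\equiv1$. Put $\psi_i=\psi(R\sqrt{n_i})$ and $N=\sum_{i>J}n_i$. If $\|\mu-\mu'\|\le R/2$, Fact 1(a) shows that the two Gaussian laws of batch $i$ satisfy
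$$1-\mathrm{TV}\ge2\bar\Phi(R\sqrt{n_i}/4)\ge e^{-\varphi(R\sqrt{n_i})/4}=(1-\psi_i)^{1/4}.$$

Draw $\mu$ from a prior specified below, and independently draw $\mathcal B$ from Lemma 7. Let $Y$ denote the batches $i>J$, all of which are benign. The attacker samples $\mu'$ from the posterior given $Y$. If $\|\mu-\mu'\|\le R/2$, each $i\in\mathcal B$ sends a batch from the corresponding $Q_i'$. Otherwise it sends any batch.

The triple $(\mu,\mu',Y)$ has the same law as $(\mu',\mu,Y)$. Consider the symmetric event
$$\mathcal E=\{R/12<\|\mu-\mu'\|\le R/2\}.$$
Conditional on a triple in $\mathcal E$ and on its exchange, the first $J$ batches have laws $F$ and $F'$. No output is within $R/24$ of both means. The two conditional failure probabilities thus sum to at least $c_0$, and every estimator satisfies
$$\mathbb P(\|\hat\mu-\mu\|>R/24)\ge\tfrac12c_0\,\mathbb P(\mathcal E).\tag{13}$$

*Case 1: $d\ge\ln(1/\delta)$.* Here $R^2N\le2d$. Use the prior $\mathcal N(0,s^2I)$ with $s^2=R^2/(32d)$. The posterior covariance is $\eta I$, where $\eta=s^2/(1+Ns^2)\in[s^2/2,s^2]$. Therefore $\|\mu-\mu'\|^2\sim2\eta\chi_d^2$, and
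$$\mathbb P(\mathcal E)\ge\mathbb P(d/4\le\chi_d^2\le4d)\ge c.$$

*Case 2: $d<\ln(1/\delta)$.* Here $R^2N\le2\ln(1/\delta)$. Use the uniform prior on two points at distance $R/2$. Let $\pi$ be the posterior probability of the first, and put $x=R\sqrt N/4$. Since $x+x^2\le\frac14+2x^2$,
$$\mathbb P(\mathcal E)=\mathbb E[2\pi(1-\pi)]\ge\mathbb E\min\{\pi,1-\pi\}=\bar\Phi(x)\ge\tfrac12e^{-1/4}\delta^{1/4}.$$

In both cases, the right side of (13) exceeds $\delta$ once $\delta_0$ is small enough. Some fixed $\mu$ and $\mathcal B$ then give failure probability above $\delta$.

**Part II:** Assume that $\rho>0$, and put $p=1-e^{-\rho^2/4}\ge\rho^2/5$. Let $P$ be the point mass at zero. Let $P'$ put mass $p$ on a vector of length $p^{-1/2}$ and the rest at zero. Both belong to $\mathcal P_C$, and their means are $\sqrt p>2\rho/5$ apart. Their batch laws satisfy
$$1-\mathrm{TV}=(1-p)^{n_i}=e^{-n_i\rho^2/4}.$$
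By (3), Lemma 7 applies with $J=m$ and $\psi_i=1-e^{-n_i\rho^2}$. Under one of the two distributions, the error exceeds $\rho/5$ with probability at least $c_0/2>\delta_0$. ∎

## 6 Examples

This section evaluates the radius analytically on several size profiles.

### 6.1 Equal sizes

Let $n_i=n$ and $\alpha=f/m$. The choices $J=2f$ and $J=m$ in (2) give the two terms of
$$R\asymp\frac1{\sqrt n}\left(\sqrt{\frac L{m-2f}}+\alpha\sqrt{\ln\frac e{1-2\alpha}}\right).$$
For the reverse inequality, use the second condition of (2) when $J\le(m+2f)/2$, and the first otherwise. For $n=1$ and constant $\delta$, this agrees with the unconstrained rate of Peng and Neykov (2026).

### 6.2 Comparison with the earlier bounds

Fix $d=1$ and $\delta$, and let $f$ grow.

First take $m=f^2$, with $2f+1$ batches of size $f$ and all others of size one. The bound (1) is at least of order $m^{-1/4}$. Increasing sizes cannot increase $R$, so Section 6.1 gives $R=O(m^{-1/2})$.

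Next take $10f$ batches of size $f^4$ and $f^4$ batches of size one. The earlier lower bound corresponds to $J=2f$ and has order $f^{-5/2}$. Disguising all batches corresponds to $J=m$ and gives order $f^{-3}$. The intermediate choice $J=10f$ gives $R\ge f^{-2}/10$. Thus the optimization over $J$ is needed.

### 6.3 Dependence on the exact budget

Let $m=10f$. Give $\ell$ agents a size $n\to\infty$ and all others size one. Condition (2) gives:

| Number $\ell$ of large batches | Radius for large $n$ |
|---|---|
| $f$ | $R\ge c$ |
| $2f$ | $R=\sqrt{L/(m-2f)}$ |
| $2f+1$ | $R\le\sqrt{(L+\ln m)/n}$ |

One additional large batch changes the error by an unbounded factor. No characterization of this form can therefore replace $2f$ by an unspecified multiple of $f$.

## 7 Conclusion

We determined the minimax error of Byzantine-resilient mean estimation from uneven batches for Gaussian data, and for bounded covariance under Assumption 1. Polynomial-time estimators attain both rates for every $f<m/2$. For sub-Gaussian data, a factor of at most $O(\sqrt{\ln(em)})$ separates our upper and lower bounds.
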